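# Sampling Noise Is Paid Twice: The Exact Cost of Loss Reports in Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed minimax optimization, the server adjusts the client weights using noisy loss reports. Standard convergence bounds charge this noise twice, and the second charge looks like an artifact of the analysis. We show that it is real. We allow the server to minimize any weighted loss exactly, and we determine, for every number of reports, the exact minimax error over all randomized algorithms when clients are many. For random polling of any fixed number of clients, we show that the optimal regret constant of the weight update is exactly twice a Gaussian width of the weight set. This gives a convex program for the best fixed polling probabilities. For the worst-client loss, adaptive polling asymptotically needs at most a quarter of the uplink time of any fixed probabilities to reach the same average regret.**

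## I. INTRODUCTION

Federated learning trains one model on data held by $N$ clients. When the model must serve all of them well, a common objective is the agnostic formulation [1],

$$\min_{w\in\mathcal W}\max_{p\in\mathcal P}\;F(w,p):=\sum_{n=1}^N p_nf_n(w),\tag{1}$$

where $f_n$ is the loss of client $n$ and $\mathcal P$ is a set of mixture weights. The CE-MINIMAX algorithm of Xu, Liang, Boudreau, and Sokun [2] solves (1) in rounds of two phases. Phase 1 collects gradients and updates $w$. Phase 2 collects loss values and updates $p$. Client sampling is optimized in Phase 1 and left uniform in Phase 2.

A loss report is short, but it takes a mini-batch evaluation and an uplink slot, and its noise limits the accuracy however well Phase 1 is done. With the best step size, Phase 2 contributes

$$\frac{R\big(\sqrt{G^2+\sigma^2}+\sigma\big)}{\sqrt T}\tag{2}$$

to the duality gap bound of [2, Theorem 1] after $T$ rounds. Here $R$ is the size of $\mathcal P$, $G$ bounds the norm of the loss vector, and $\sigma^2$ bounds the variance of a report.

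The first summand in (2) is the usual cost of stochastic gradient ascent. The second appears because the worst mixture for the output model depends on the noise [3]. When few clients are polled, $\sigma\gg G$, and the second summand quadruples the required number of reports. We ask whether any weight update can avoid it, and whether a better polling rule can.

A matching lower bound faces three difficulties: i) It cannot lose any constant factor. ii) The instance is fixed before the noise is drawn, yet it must punish the noise that actually occurs. iii) The server may poll old models again and reweight them afterwards. Our contributions are the following.

- We give the server an ideal Phase 1, which returns an exact minimizer of $F(\cdot,p)$ on request. We prove that the smallest worst-case error attainable from $T$ reports, uniformly in $N$, is exactly
$$\mathcal E_T:=\frac{RG}{\sqrt{1+TG^2/\kappa^2}},\qquad \kappa:=\sqrt{G^2+\sigma^2}+\sigma.\tag{3}$$
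This holds for every $T$ and all $G,\sigma>0$. In particular, the constant in (2) is optimal.
- For polling with fixed probabilities $q$, we prove that the minimax regret of the weight update is $2\omega(q)\sqrt T+o(\sqrt T)$ for every $N$ and $\mathcal P$, where $\omega(q)$ is a Gaussian width. Half of this suffices if the losses do not react to the weights.
- We optimize the fixed probabilities under heterogeneous uplink times. We then show that the square-root rule designed in [2] for Phase 1, when mixed into Phase 2, removes one of the two charges for the worst-client loss as $N\to\infty$.

Section II reviews earlier work and Section III states the model. Section IV contains the results, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

### A. Stochastic Minimax Optimization

The second charge goes back to Nemirovski et al. [3] and also appears in [1]. It reflects the difference between the expected maximum and the maximum expectation in the duality gap, which is studied in [4]. For the worst-client loss, the sample complexity is determined up to logarithmic factors in [5], [6] and refined under sparsity in [7]. Recent work adds compression [8]. Access through a weighted-loss minimizer is a standard model in robust learning [9], and Klein and Young [10] gave order-optimal lower bounds for such oracles with exact evaluations.

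Exact constants are known without noise. They are $RG/\sqrt{T+1}$ for nonsmooth convex minimization [11] and $RG\sqrt T$ for the regret of online linear optimization on a ball [12]. To our knowledge, no earlier lower bound is precise enough to detect the second charge.

### B. Client Sampling and Partial Feedback

Cost-aware sampling of gradients is studied in [2], [13]. Prediction from a few observed coordinates is analyzed up to constant or logarithmic factors in [14], [15]. The square-root exploration rule is from [15]. The potential in our Theorem 4 is from [16], and [17] combines such potentials with separately chosen observations. Gaussian smoothing is a standard source of regret bounds [18]. These works do not identify the optimal constant for noisy reports.

Our lower bounds borrow four ideas. The normalized residuals in Appendix B are those of Schalkwijk–Kailath feedback coding [19]. Placing a bad direction for every possible sample inside one fixed instance follows [20]. Random rotations are used as in [21]. The entropy balance in Appendix C follows the data-rate theorem of control theory [22].

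## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Minimax Optimization with an Ideal Phase 1

Let $\mathcal W$ be compact and convex, and let $\mathcal P$ be a closed convex subset of the probability simplex $\Delta_N$. The losses $f_n$ are continuous and convex. We write

$$f(w)=(f_n(w))_{n\in[N]},\qquad h(x)=\max_{p\in\mathcal P}\langle p,x\rangle,\qquad \Phi(w)=h(f(w)),$$

and $\Phi^*=\min_w\Phi(w)$. All norms are Euclidean. The server knows $\mathcal W$ and $\mathcal P$, and it learns about $f$ through two kinds of calls.

- A *Phase 1 call* at $p\in\mathcal P$ returns a minimizer of $F(\cdot,p)$, selected by a fixed rule.
- A *Phase 2 call* at any $w\in\mathcal W$ returns a fresh random report $y\in\mathbb R^N$ with mean $f(w)$. Its distribution depends only on $w$.

The server may interleave the calls adaptively, randomize, and output any $\hat w\in\mathcal W$. Its *error* is $\Phi(\hat w)-\Phi^*$. For every $\hat p\in\mathcal P$, the error is at most

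$$\mathrm{gap}(\hat w,\hat p):=\Phi(\hat w)-\min_wF(w,\hat p).$$

### B. Client Sampling and Communication Overhead

To study polling, we use the regret of the weight update, which is the quantity that the analyses in [1]–[3] bound. In round $t=0,\dots,T-1$, the server chooses $p^{(t)}\in\mathcal P$ from the earlier reports and its own randomness. Phase 1, now an arbitrary randomized procedure, responds to $p^{(0)},\dots,p^{(t)}$ with a model whose loss vector is $f^{(t)}\in[-1,1]^N$. One client $n_t$ is then drawn from a positive probability vector $q$. It reports a value $\ell_t\in[-1,1]$ with conditional mean $f^{(t)}_{n_t}$.

The regret is

$$\mathrm{Reg}_T=\mathbb E\Big[h\Big(\sum_tf^{(t)}\Big)-\sum_t\langle p^{(t)},f^{(t)}\rangle\Big].\tag{4}$$

Let $V_T(q)$ be the smallest regret that a server can guarantee against all such procedures and report distributions. If a report from client $n$ takes time $T_n$, the expected uplink time per round is $\Gamma(q)=\sum_nq_nT_n$.

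## IV. THE EXACT COST OF LOSS REPORTS

### A. Outline of the Optimal Algorithm

We use the Phase 2 assumptions of [2], with the radius of $\mathcal P$ in place of its diameter.

**Assumption 1** (Bounded Weight Set)**.** *For a given $p^{(0)}\in\mathcal P$, every $p\in\mathcal P$ satisfies $\|p-p^{(0)}\|\le R$.*

**Assumption 2** (Bounded Losses and Variance)**.** *For every $w\in\mathcal W$, we have $\|f(w)\|\le G$, and the report at $w$ satisfies $\mathbb E\|y-f(w)\|^2\le\sigma^2$.*

Algorithm 1 keeps the weight update of [2] and gives extra weight to the first and last models. Its parameters are

$$M=\sqrt{G^2+\sigma^2},\quad a=\frac{M\kappa}{G^2},\quad b=\frac{\sigma\kappa}{G^2},\quad \Lambda=T+a+b,\quad \eta=\frac{R}{M\sqrt\Lambda}.$$

> **Algorithm 1: Weight ascent with heavy endpoints**
>
> 1. For $t=0,\dots,T-1$:
>    - Obtain $w^{(t)}$ from a Phase 1 call at $p^{(t)}$.
>    - Obtain $y^{(t)}$ from a Phase 2 call at $w^{(t)}$.
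>    - Set $p^{(t+1)}=\Pi_{\mathcal P}(p^{(t)}+\eta y^{(t)})$.
> 2. Obtain $w^{(T)}$ from a Phase 1 call at $p^{(T)}$.
> 3. Output $\hat w=\Lambda^{-1}\big(bw^{(0)}+\sum_{t<T}w^{(t)}+aw^{(T)}\big)$ and the same average $\hat p$ of the weights.

### B. Convergence Analysis and Lower Bounds

*1) Bounded-variance reports:* The next two theorems establish (3) for both the error and the duality gap.

**Theorem 1** (Upper Bound)**.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E[\mathrm{gap}(\hat w,\hat p)]\le\mathcal E_T$.*

*Proof.* The proof is in Appendix A. □

**Theorem 2** (Lower Bound)**.** *Fix $G,\sigma,\varepsilon>0$ and integers $T,K\ge0$. There are integers $N_0$ and $D$, depending only on $\sigma/G$, $\varepsilon$, $T$, and $K$, with the following property. Let $N\ge N_0$ and $0<R\le(4N\log N)^{-1/2}$, and set*

$$\mathcal W=\Delta_D,\qquad p^{(0)}=\mathbf 1/N,\qquad \mathcal P=\{p\in\Delta_N:\|p-p^{(0)}\|\le R\}.$$

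*For every randomized server that makes at most $K$ Phase 1 calls and $T$ Phase 2 calls, there is an instance with affine losses that satisfies Assumption 2 and has*

$$\mathbb E[\Phi(\hat w)]-\Phi^*\ge(1-\varepsilon)\,\mathcal E_T .$$

*Proof.* The proof is in Appendix B. □

The set $\mathcal P$ here is a chi-squared ball around the uniform weights, and $K$ may be arbitrarily larger than $T$.

The constant has a geometric explanation. Put $\tan\theta=G/\sigma$. A report has the form $Gv+\sigma u$, where $v$ is the current loss direction and $u$ is an orthogonal unit noise vector. The hard instance contains a model with loss direction $v\cos\theta-u\sin\theta$, which is orthogonal to this report. After $T$ reports, all the loss directions found have inner product at least one with a single vector of squared norm at most $1+T\tan^2(\theta/2)$. The half-angle formula $\tan(\theta/2)=G/\kappa$ then gives (3).

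**Remark 1.** *The worst-case mixture is cheaper to find than the robust model. With $b=0$ and $a=M^2/G^2$, Algorithm 1 satisfies*

$$\Phi^*-\mathbb E\min_wF(w,\hat p)\le\frac{RG}{\sqrt{1+TG^2/M^2}},\tag{5}$$

*as shown in Appendix A. At equal accuracy, and up to rounding, the model therefore needs at least $(\kappa/M)^2$ times as many reports as the mixture. This ratio tends to $4$ as $\sigma/G\to\infty$.*

*2) Reports from sampled clients:* The noise in Theorem 2 is correlated across clients, and $N_0$ is very large. In terms of regret, the factor two also holds for ordinary polling, every $N$, and every $\mathcal P$. With independent standard normal variables $Z_n$, define

$$\omega(q)=\mathbb E\max_{p\in\mathcal P}\sum_{n=1}^N\frac{p_nZ_n}{\sqrt{q_n}}.\tag{6}$$

**Theorem 3** (Fixed Probabilities)**.** *For fixed $N$, $\mathcal P$, and $q$, as $T\to\infty$,*

$$V_T(q)=2\,\omega(q)\sqrt T+O(T^{1/4}\log T).$$

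*If the loss vectors are fixed in advance, regret at most $\omega(q)\sqrt T+O(\log T)$ is attainable.*

*Proof.* The proof is in Appendix C. □

**Remark 2.** *Phase 2 of [2] polls $m$ uniformly chosen clients per round, so that $q_n=m/N$ in (6). For this scheme and $\mathcal P=\Delta_N$, Appendix C shows that the minimax regret lies between $2\omega(q)\sqrt T$ and $2\omega(q)\sqrt{(1+m/N)T}$, up to $o(\sqrt T)$.*

### C. Optimization of the Polling Probabilities

Suppose that $\mathcal P$ is not a single point. By Theorem 3, average regret $\epsilon$ requires uplink time $(4+o(1))\Gamma(q)\omega(q)^2/\epsilon^2$ as $\epsilon\to0$, and this time suffices. The product $\Gamma(q)\omega(q)^2$ does not change when $q$ is scaled. The best fixed probabilities are therefore obtained by normalizing the solution of

$$\underset{k\in(0,\infty)^N}{\text{minimize}}\quad\omega(k)\qquad\text{subject to}\quad\sum_nT_nk_n=1,\tag{7}$$

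or are approached by a minimizing sequence.

Problem (7) is convex. The function $s\mapsto\mathbb E\,h((s_nZ_n)_n)$ is convex and even in each coordinate, so it is nondecreasing on the positive orthant. We compose it with the convex functions $s_n=k_n^{-1/2}$.

Probabilities that follow the weights can do better. For one client per round and equal uplink times, problem P1 of [2] is solved by $q_n\propto\sqrt{p_n}$. We mix this rule into Phase 2:

$$q_n^{(t)}=(1-\alpha)q_n+\alpha\,\frac{\sqrt{p_n^{(t)}}}{\sum_j\sqrt{p_j^{(t)}}}.\tag{8}$$

**Theorem 4** (Adaptive Probabilities)**.** *Let $\mathcal P=\Delta_N$, and fix $q$ and $\alpha\in(0,1)$. Under (8), there is a weight update with*

$$\mathrm{Reg}_T\le\Big(\frac{\omega(q)}{\sqrt{1-\alpha}}+4\sqrt{\frac N\alpha}\Big)\sqrt T+O(\log T).$$

*Proof.* The proof is in Appendix D. □

By convexity and symmetry, $\omega(q)\ge\omega(\mathbf 1/N)\sim\sqrt{2N\log N}$. With $\alpha=(\log N)^{-1/3}$, the coefficient in Theorem 4 is thus $(1+O((\log N)^{-1/3}))\,\omega(q)$, compared with $2\omega(q)$ in Theorem 3. If the ratios of the uplink times stay bounded, (8) changes the time per round by a factor $1+O(\alpha)$. Letting $\epsilon\to0$ and then $N\to\infty$, adaptive polling needs at most $1/4+o(1)$ of the uplink time of the best fixed probabilities. The convergence in $N$ is slow, so we claim no gain for small systems.

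## V. NUMERICAL EVALUATION

We evaluate the formulas for the target error $0.1RG$; no training experiment is involved. The variance ratios below are those of the Phase 2 estimator in [2] with exact local losses, for which $\sigma^2/G^2=N/m-1$. The entries count Phase 2 calls, in the worst case over Assumptions 1 and 2.

| $m/N$ | $\sigma^2/G^2$ | Model: sufficient by (2) | Model: necessary and sufficient | Mixture: sufficient by (5) |
|---|---|---|---|---|
| 1/2 | 1 | 583 | 578 | 198 |
| 1/10 | 9 | 3,798 | 3,760 | 990 |
| 1/100 | 99 | 39,800 | 39,402 | 9,900 |

At this accuracy, no algorithm in our model improves on the count given by (2) by more than about one percent. The model costs roughly three to four times as many reports as suffice for the mixture.

## VI. CONCLUSION

The second noise term in the analysis of Phase 2 is necessary. With an ideal Phase 1, the minimax error is exactly (3). Under fixed polling probabilities, the minimax regret constant is twice a Gaussian width, and adaptive polling removes one of the two charges for the worst-client loss with many clients.

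Our lower bounds concern servers that use Phase 1 only to obtain models. They do not cover servers that also estimate loss differences from individual client gradients. The exact constant for such servers remains open, as does the analogue of Theorem 2 for noise that is independent across clients.

## APPENDIX A
## PROOF OF THEOREM 1

Write $f^{(t)}=f(w^{(t)})$ and $\xi^{(t)}=y^{(t)}-f^{(t)}$. Let $\lambda_t$ be the weight of $w^{(t)}$ in $\hat w$. Convexity gives $F(\hat w,p)\le\sum_t\lambda_t\langle f^{(t)},p\rangle$. Since $w^{(t)}$ minimizes $F(\cdot,p^{(t)})$, we also have $\min_wF(w,\hat p)\ge\sum_t\lambda_t\langle f^{(t)},p^{(t)}\rangle$. Hence

$$\Lambda\,\mathrm{gap}(\hat w,\hat p)\le\max_{p\in\mathcal P}B_1(p)+\max_{p\in\mathcal P}B_2(p)+B_3,$$

where

$$\begin{aligned}
B_1(p)&=\sum_{t<T}\langle y^{(t)},p-p^{(t)}\rangle+a\langle f^{(T)},p-p^{(T)}\rangle,\\
B_2(p)&=\Big\langle bf^{(0)}-\sum_{t<T}\xi^{(t)},\,p-p^{(0)}\Big\rangle,\\
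B_3&=\sum_{t<T}\langle\xi^{(t)},p^{(t)}-p^{(0)}\rangle .
\end{aligned}$$

Nonexpansiveness of the projection and Young's inequality give

$$\begin{aligned}
\langle y^{(t)},p-p^{(t)}\rangle&\le\frac{\|p-p^{(t)}\|^2-\|p-p^{(t+1)}\|^2}{2\eta}+\frac\eta2\|y^{(t)}\|^2,\\
a\langle f^{(T)},p-p^{(T)}\rangle&\le\frac{\|p-p^{(T)}\|^2}{2\eta}+\frac\eta2a^2G^2.
\end{aligned}$$

We have $\Lambda=T+\kappa^2/G^2$, so $TM^2+a^2G^2=M^2\Lambda$ and $T\sigma^2+b^2G^2=\sigma^2\Lambda$. Summing the inequalities yields

$$\mathbb E\max_pB_1(p)\le\frac{R^2}{2\eta}+\frac\eta2M^2\Lambda=RM\sqrt\Lambda.\tag{9}$$

The $\xi^{(t)}$ are martingale differences. Thus $\mathbb EB_3=0$ and

$$\mathbb E\max_pB_2(p)\le R\sqrt{b^2G^2+T\sigma^2}=R\sigma\sqrt\Lambda.$$

The expected gap is at most $R\kappa/\sqrt\Lambda=\mathcal E_T$. □

For (5), let $p^*$ maximize $\min_wF(w,p)$. By the minimax theorem, $\langle f^{(t)},p^*\rangle\ge\Phi^*$. With $b=0$, the left side of (5) is therefore at most $\mathbb EB_1(p^*)/\Lambda$. With $a=M^2/G^2$ we again have $TM^2+a^2G^2=M^2\Lambda$, so (9) applies and gives (5).

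## APPENDIX B
## PROOF OF THEOREM 2

Fix a small $\delta\in(0,1)$. We construct a random instance with loss norm at most $(1+\delta)G$ and variance at most $(\sigma+\delta)^2+\delta$. Since $\mathcal E_T$ is continuous, starting from slightly smaller $G$ and $\sigma$ then gives the theorem. Rescaling the losses shows that only $\sigma/G$ affects $N_0$ and $D$. The distribution of the instance does not depend on the server, so we may fix the server's random seed.

*1) States.* Choose integers $L>T$ and $J$ such that

$$(1+G^2/\sigma^2)^{-L}+1/J\le\delta^2,\qquad \sigma/\sqrt J\le\delta/2 .$$

We define *states* and *tokens* by induction. The empty set is a state. A token is a pair $i=(S_i,j)$, where $S_i$ is a state of size less than $L$ and $j\in[J]$. For $1\le k\le L$, a state of size $k$ is a set $S$ of $k$ tokens with $|S_i|<k$ and $S_i\subseteq S$ for all $i\in S$.

There are finitely many tokens and states. Let $Q$ be the number of states. A set of at most $L$ tokens is a state exactly when it contains $S_i$ along with each of its elements $i$. Intersections of states are therefore states, as are unions of size at most $L$. Listing a state in order of increasing $|S_i|$ places each token $i$ after all elements of $S_i$.

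*2) Loss directions.* Let $u$ and the vectors $u_i$, one per token, form a uniformly random orthonormal system in $\mathbf 1^\perp\subset\mathbb R^N$. Define recursively

$$A_S=1+\sum_{i\in S}\gamma_i^2,\qquad\gamma_i=\frac G\sigma\sqrt{A_{S_i}},$$

and put

$$v_S=\frac{u-\sum_{i\in S}\gamma_iu_i}{\sqrt{A_S}},\qquad g_i=Gv_{S_i}+\sigma u_i .$$

Then

$$\langle v_S,v_{S'}\rangle=\frac{A_{S\cap S'}}{\sqrt{A_SA_{S'}}}.\tag{10}$$

For a state $E$, let $\mathcal V_E=\mathrm{span}\{g_i:i\in E\}$. For $i\in E$,

$$\langle v_E,g_i\rangle=\frac{G\sqrt{A_{S_i}}-\sigma\gamma_i}{\sqrt{A_E}}=0.$$

The vectors $g_i$, $i\in E$, are linearly independent, because in the order above each introduces a new $u_i$. Hence $\mathcal V_E$ is the orthogonal complement of $v_E$ in $\mathrm{span}\{u,u_i:i\in E\}$. By (10),

$$v_S-\sqrt{A_S/A_E}\;v_E\in\mathcal V_E\qquad\text{for all states }S\subseteq E.\tag{11}$$

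The coefficients of this vector in the basis $(g_i)_{i\in E}$ do not depend on the random system.

Next, let $z_E=u-(G/\kappa)\sum_{i\in E}u_i$. We claim that

$$\langle z_E,v_S\rangle=\frac{1+(G/\kappa)\sum_{i\in S}\gamma_i}{\sqrt{A_S}}\ge1\qquad\text{for all states }S\subseteq E.\tag{12}$$

To see this, add the tokens of $S$ in the order above. If the current value of $A_S$ is $A$, the next token has $\gamma_i\le(G/\sigma)\sqrt A$. Therefore

$$\sqrt{A+\gamma_i^2}-\sqrt A=\frac{\gamma_i}{\sqrt{A/\gamma_i^2+1}+\sqrt{A/\gamma_i^2}}\le\frac G\kappa\gamma_i .$$

Summing these increments proves (12).

*3) The instance.* Let $\iota$ be a uniformly random injection from the states into $[D]$, independent of the orthonormal system. For $w\in\Delta_D$, put $\mu_S(w)=w_{\iota(S)}$ for $S\ne\emptyset$, and give the remaining mass to $\mu_\emptyset(w)$. Define

$$f(w)=\sum_S\mu_S(w)c_S,\qquad c_S=G\big(v_S-R\delta A_S^{-1/2}\mathbf 1\big).$$

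The losses are affine. Since $NR^2\le1$, we have $\|f(w)\|\le(1+\delta)G$. Every $p\in\mathcal P$ equals $p^{(0)}+Rx$ with $x\perp\mathbf 1$ and $\|x\|\le1$, and

$$F(w,p)=RG\sum_S\mu_S(w)\langle x-\delta u,v_S\rangle.\tag{13}$$

A Phase 1 call returns the vertex with label $\iota(S)$ for a state $S$ minimizing $\langle x-\delta u,v_S\rangle$. Ties are broken by a fixed order on the states.

For each $j\in[J]$, start from $\emptyset$ and apply $S\mapsto S\cup\{(S,j)\}$ a total of $L$ times. This gives $J$ disjoint states, each with $A_S=(1+G^2/\sigma^2)^L$. By (10), the average of their vectors $v_S$ has norm at most $\delta$. Since $\langle u,v_S\rangle>0$, equation (13) gives

$$\Phi^*\le RG\delta.\tag{14}$$

To define the reports, choose $\tau>0$ with $2Q\tau\le\delta$ and $4GQ\tau\le\delta/2$. Given $w$, form $\tilde\mu$ from $\mu(w)$ by moving every mass smaller than $\tau$ to $\emptyset$. Let $U$ be the union of the states with $\tilde\mu_S>0$. If $|U|\ge L$, the report is $f(w)$.

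Otherwise, draw $j$ uniformly from $[J]$ and call $i=(U,j)$ the *drawn token*. The *nominal report* is

$$\tilde y=\sum_S\tilde\mu_Sc_S+\rho\sigma u_i,\qquad\rho=\sum_S\tilde\mu_S\sqrt{A_S/A_U}\le1.\tag{15}$$

Its bias $\beta=\mathbb E\tilde y-f(w)$ satisfies $\|\beta\|\le4GQ\tau+\sigma/\sqrt J\le\delta$. The actual report is $\tilde y$ with probability $1-\delta$ and $f(w)-(1-\delta)\beta/\delta$ otherwise. It is unbiased and has variance at most $(\sigma+\delta)^2+\delta$.

We analyze the run in which the second alternative never occurs. It agrees with the actual run except with probability $T\delta$.

*4) Regular calls.* Let $E$ be the set of tokens drawn so far. We treat the output as a final call. For a threshold $\zeta>0$ chosen below, a call is *regular* under the following conditions.

- A Phase 1 call at $p^{(0)}+Rx$ is regular if $|\langle x,v_E\rangle|\le\zeta$ and $|\langle x,u_i\rangle|\le\zeta$ for all $i\notin E$.
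- A Phase 2 call or output $w$ is regular if $\mu_S(w)<\tau$ for all states $S\not\subseteq E$.

In a regular Phase 2 call, $U\subseteq E$, so $E\cup\{i\}$ is again a state. By (11), applied to $U$, the report (15) equals $\rho g_i$ plus an element of $\mathcal V_U$ plus a multiple of $\mathbf 1$. All coefficients are determined by $w$ and the labels of the states contained in $E$.

A regular Phase 1 call returns a state contained in $E$. To prove this, write $\varphi(S)=\langle x-\delta u,v_S\rangle$ and let $\varphi_*$ be its minimum over states $S\subseteq E$. With $\bar A=\max_SA_S$,

$$\varphi_*\le\varphi(E)\le\zeta-\delta/\sqrt{\bar A}.$$

Let $r<1$ be the largest value of $\sqrt{A_{S'}/A_S}$ over states $S'\subsetneq S$. Choose $\zeta$ so small that $(1-r)(\delta/\sqrt{\bar A}-\zeta)>L\zeta$. Then $\varphi_*<0$, and every state $S\not\subseteq E$ has

$$\varphi(S)\ge\sqrt{A_{S\cap E}/A_S}\;\varphi(S\cap E)-L\zeta\ge r\varphi_*-L\zeta>\varphi_* .$$

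*5) All calls are regular with high probability.* Record for each call the state returned or the token drawn. The number of possible records of length at most $K+T$ does not depend on $N$ or $D$.

Fix one record, which determines $E$. By step 4, whenever the calls so far are regular and have this record, the next call is a fixed function of

$$\mathcal O=\big((g_i)_{i\in E},\ (\iota(S))_{S\subseteq E}\big).$$

It suffices to bound the probability that this fixed function gives an irregular call, without conditioning on the record.

Given $\mathcal O$, rotational invariance makes each of $v_E$ and $u_i$, $i\notin E$, uniform on the unit sphere of $\mathbf 1^\perp\cap\mathcal V_E^\perp$. This space has dimension at least $N-1-T$. By Chebyshev's inequality, each Phase 1 condition fails with probability at most $1/(\zeta^2(N-1-T))$.

Also given $\mathcal O$, the label of a state $S\not\subseteq E$ is uniform on at least $D-Q$ values. A model has at most $1/\tau$ coordinates of size at least $\tau$. Each remaining condition thus fails with probability at most $1/(\tau(D-Q))$.

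A union bound over the records and conditions shows that, for large $N$ and $D$, all calls are regular with probability at least $1-\delta$.

*6) The error.* For each fixed state $E$, the vector $x_E=z_E/\|z_E\|$ is uniform on the unit sphere of $\mathbf 1^\perp$. The spherical cap bound gives $\Pr[(x_E)_n<-s]\le e^{-(N-1)s^2/2}$. Take $s=2\sqrt{\log N/N}$ and a union bound over $n$ and $E$. Since $Rs\le1/N$, for large $N$ all the points $p^{(0)}+Rx_E$ lie in $\mathcal P$ with probability at least $1-\delta$.

On this event and that of step 5, let $E$ be the final set of tokens. Then $\|z_E\|^2\le1+TG^2/\kappa^2$, and $\mu(\hat w)$ has mass at most $Q\tau$ on states not contained in $E$. Equations (12)–(14) give

$$\Phi(\hat w)-\Phi^*\ge RG\big(\|z_E\|^{-1}-2Q\tau-2\delta\big)\ge\mathcal E_T-3RG\delta .$$

The error is always nonnegative. For small $\delta$, its expectation is therefore at least $(1-(T+2)\delta)(\mathcal E_T-3RG\delta)$. This bound survives averaging over the server's seed, and some instance attains at least the average. Choosing $\delta$ small enough finishes the proof. □

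## APPENDIX C
## PROOF OF THEOREM 3

Constants in $O(\cdot)$ may depend on $N$ and $q$. Let $\Sigma=\mathrm{diag}(1/q_n)$, and for $s\ge1$ put

$$\psi_s(x)=\mathbb E\,h(x+\sqrt s\,\Sigma^{1/2}Z).$$

This function is smooth and convex. It satisfies $\nabla\psi_s\in\mathcal P$, $\psi_s(0)=\omega(q)\sqrt s$, and $h\le\psi_s\le h+\omega(q)\sqrt s$.

Since $h$ is Lipschitz, the derivatives of $\psi_s$ of order $k$ are $O(s^{-(k-1)/2})$, uniformly in $x$. This follows by placing one derivative on $h$ and the others on the Gaussian density. The heat equation $\partial_s\psi_s=\frac12\mathrm{tr}(\Sigma\nabla^2\psi_s)$ then gives, for $0\le r\le4$,

$$\psi_{s+r}=\psi_s+\frac r2\,\mathrm{tr}(\Sigma\nabla^2\psi_s)+O(s^{-3/2}).\tag{16}$$

*1) Upper bound.* If $y$ is a bounded random vector with $\mathbb E\,yy^\top\preceq\Sigma$, Taylor's theorem and (16) give

$$\mathbb E\,\psi_s(x+y)\le\psi_{s+1}(x)+\langle\nabla\psi_s(x),\mathbb Ey\rangle+O(1/s).\tag{17}$$

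Let $y^{(t)}=\ell_te_{n_t}/q_{n_t}$, where $e_n$ is the $n$th basis vector. Let $\xi^{(t)}=y^{(t)}-f^{(t)}$ and $Y_t=\sum_{k<t}y^{(k)}$. The conditional second moment matrices of $y^{(t)}$ and $\xi^{(t)}$ are at most $\Sigma$. The server plays $p^{(t)}=\nabla\psi_{T-t}(Y_t)$.

Apply (17) with $s=T-t$, first to the increments $y^{(t)}$ and then to $-\xi^{(t)}$. Telescoping gives

$$\mathbb E\Big[h(Y_T)-\sum_t\langle p^{(t)},f^{(t)}\rangle\Big]\le\omega(q)\sqrt T+O(\log T),\tag{18}$$

$$\mathbb E\,h\Big(-\sum_t\xi^{(t)}\Big)\le\omega(q)\sqrt T+O(\log T).\tag{19}$$

Since $h$ is subadditive, the sum of (18) and (19) bounds the regret. If the losses are fixed in advance, Jensen's inequality gives $h(\sum_tf^{(t)})\le\mathbb Eh(Y_T)$, and (18) alone suffices.

*2) Lower bound.* We may again fix the server's seed. Let $\lambda=T^{-1/4}$ and $s_t=4(T-t)$. Phase 1 draws a hidden vector $X_0$ uniformly from $[0,1]^N$ and sets

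$$d_t=\nabla\psi_{s_t}(X_t)-p^{(t)},\qquad f^{(t)}=\lambda\Sigma d_t,\qquad X_{t+1}=X_t+f^{(t)}.$$

We have $|f_n^{(t)}|\le\lambda/q_n\le1$ for large $T$. The polled client reports a random sign with mean $f_{n_t}^{(t)}$. Write $H_t=\nabla^2\psi_{s_t}(X_t)$.

Convexity and (16) give

$$\psi_{s_t}(X_{t+1})\ge\psi_{s_t+4}(X_t)+\langle p^{(t)}+d_t,f^{(t)}\rangle-2\,\mathrm{tr}(\Sigma H_t)-O(s_t^{-3/2}).$$

Sum over $t$. We have $\psi_{4T+4}(X_0)\ge2\omega(q)\sqrt T$ because $X_0\ge0$, and $h(X_T-X_0)\ge\psi_4(X_T)-O(1)$. Hence

$$\mathrm{Reg}_T\ge2\omega(q)\sqrt T-O(1)+\sum_t\mathbb E\big[\langle d_t,f^{(t)}\rangle-2\,\mathrm{tr}(\Sigma H_t)\big].\tag{20}$$

We bound the last sum through entropy. Let $\mathcal F_t$ denote the polled clients and their reports before round $t$. Let $\mathrm{Ent}_t$ be the conditional differential entropy of $X_t$ given $\mathcal F_t$. Then $\mathrm{Ent}_0=0$. Also $\mathrm{Ent}_T\le N\log(1+2T)$, since $X_T$ lies in a cube of side $1+2T$.

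Given $\mathcal F_t$, the map $X_t\mapsto X_{t+1}$ is $\Sigma$ times the gradient of a smooth, strongly convex function, so it is injective. Its Jacobian is $I+\lambda\Sigma H_t$. The eigenvalues of $\Sigma H_t$ are nonnegative and $O(s_t^{-1/2})$. In particular, the conditional densities stay bounded and all entropies are finite. The map increases the conditional entropy by

$$\mathbb E\log\det(I+\lambda\Sigma H_t)\ge\lambda\,\mathbb E\,\mathrm{tr}(\Sigma H_t)-O(\lambda^2/s_t).$$

The report of round $t$ then decreases the entropy by its conditional mutual information with $X_{t+1}$. This information is at most the expected Kullback–Leibler divergence of the report from a fair sign. For a sign with mean $v$, that divergence is

$$\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}\le\frac{v^2+v^4}{2}.$$

Since $\sum_nq_n(f_n^{(t)})^2=\lambda\langle d_t,f^{(t)}\rangle$, the information is at most $\frac\lambda2\mathbb E\langle d_t,f^{(t)}\rangle+O(\lambda^4)$. Therefore

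$$\mathrm{Ent}_{t+1}-\mathrm{Ent}_t\ge-\frac\lambda2\,\mathbb E\big[\langle d_t,f^{(t)}\rangle-2\,\mathrm{tr}(\Sigma H_t)\big]-O(\lambda^2/s_t+\lambda^4).$$

Summing over $t$ and using $\lambda^4T=1$ shows that the last sum in (20) is at least $-O(\lambda^{-1}\log T)$. This proves the theorem. □

For Remark 2, let the $m$ polled clients report conditionally independent signs. The divergences add, so the lower bound holds with $q_n=m/N$.

For the upper bound, let $y_n$ be $N/m$ times the report of client $n$ if it is polled, and zero otherwise. Then $\mathbb Ey_n^2\le N/m$ and $|\mathbb Ey_ny_j|\le1$ for $n\ne j$. On the simplex, $\partial_n\psi_s$ is the probability that coordinate $n$ is largest. The Hessian $H$ thus has nonpositive off-diagonal entries and zero row sums. It follows that

$$\mathbb E\,\xi^\top H\xi\le\mathbb E\,y^\top Hy\le(N/m+1)\,\mathrm{tr}\,H.$$

This is all that (17) needs, so the upper bound holds with $\Sigma=(N/m+1)I$.

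## APPENDIX D
## PROOF OF THEOREM 4

Define

$$\phi(x)=\min_{\nu>\max_nx_n}\Big\{\nu+\sum_n\frac1{\nu-x_n}\Big\}.$$

Then $\phi\ge h$ and $\phi(0)=2\sqrt N$. At the minimizing $\nu$, the numbers $p_n(x)=(\nu-x_n)^{-2}$ sum to one. For $|r|\le1/2$, keeping the same $\nu$ gives

$$\phi(x+re_n)-\phi(x)\le\frac{p_nr}{1-\sqrt{p_n}\,r}\le p_nr+2p_n^{3/2}r^2.\tag{21}$$

Define $y^{(t)}$, $\xi^{(t)}$, and $Y_t$ as in Appendix C, with $q^{(t)}$ in place of $q$. The server plays $p^{(t)}=p(\eta Y_t)$ with $\eta=\sqrt{\alpha/T}$. Since $q^{(t)}\ge(1-\alpha)q$, inequality (21) applies to every increment when $T$ is large. By (8),

$$\sum_n\frac{(p_n^{(t)})^{3/2}}{q_n^{(t)}}\le\frac1\alpha\sum_j\sqrt{p_j^{(t)}}\le\frac{\sqrt N}{\alpha}.$$

Taking expectations in (21), summing, and dividing by $\eta$ gives

$$\mathbb E\Big[h(Y_T)-\sum_t\langle p^{(t)},f^{(t)}\rangle\Big]\le\frac{2\sqrt N}\eta+\frac{2\eta T\sqrt N}\alpha=4\sqrt{\frac{NT}\alpha}.$$

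The conditional covariance of $\xi^{(t)}$ is at most $\Sigma/(1-\alpha)$. Applying the proof of (19) to $\sqrt{1-\alpha}\,\xi^{(t)}$ yields

$$\mathbb E\,h\Big(-\sum_t\xi^{(t)}\Big)\le\omega(q)\sqrt{\frac T{1-\alpha}}+O(\log T).$$

Adding the last two bounds and using subadditivity of $h$ proves the theorem. □
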